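# Reaching the Global Minimum in the Generalized Eigenvalue Problem for Nonsquare Matrix Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem of Chu and Golub asks for the smallest perturbation that gives $l$ eigenpairs to an $m\times n$ pencil. Li, Li, Vong, Luo and Xiao proposed a nonmonotone Riemannian conjugate gradient method for it and proved that some accumulation point is critical. We prove that, if the method starts below all nonminimal critical values, then the gradients tend to zero and every accumulation point is a global minimizer. For Gaussian integer data of bit length $\tau$, such a starting point can be computed in $(2n)^{O(l^2)}(m\tau)^{O(1)}$ bit operations, which is polynomial for each fixed $l$. Under the exponential time hypothesis the order $l^2$ of the exponent is optimal, even for approximating the minimum within a factor $2^m$. When $l$ is part of the input, this approximation problem is NP-hard.

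**Keywords** Generalized eigenvalue · Nonsquare pencils · Riemannian optimization · Global minimizer · Computational complexity

**Mathematics Subject Classification** 15A22 · 65F15 · 68Q17 · 90C26

## 1 Introduction

Let $A,B\in\mathbb C^{m\times n}$ with $m>n$. An eigenpair of the pencil $A-\lambda B$ is a solution $(\lambda,v)$ of $Av=\lambda Bv$ with $v\ne0$. Since arbitrarily small noise can remove all eigenpairs, Boutry et al. [1] proposed to look for a nearest pencil that has some. Chu and Golub [2] formulated this problem for any number $1\le l\le n$ of eigenpairs:

$$
\begin{cases}
\inf & \|A-\hat A\|^2+\|B-\hat B\|^2\\
\text{subject to} & \hat Av_k=\lambda_k\hat Bv_k,\quad k=1,\dots,l,\\
&\lambda_1,\dots,\lambda_l\text{ distinct},\quad v_1,\dots,v_l\text{ linearly independent}.
\end{cases}\tag{1.1}
$$

An iteration for $l=1$ appears in [1], and Ito and Murota [3] solved the case $l=n$ by a direct method. They left general $l$ as a challenge.

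Li, Li, Vong, Luo and Xiao [4] took it up by minimizing a quartic function $f$ on a product of two Stiefel manifolds. Their algorithm adapts the nonmonotone conjugate gradient methods of Dai [5] and Zhu [6]. Their main result [4, Theorem 4.1] is

$$
\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0.\tag{1.2}
$$

Newton and trust-region methods followed [7,8], again without a guarantee of global optimality. Han, Zhang and Li [9, Sect. 2] review the subject and regard only the cases $l=1$ and $l=n$ as satisfactorily treated.

In this paper we pass from stationarity to global optimality and determine what this costs. Our contributions are as follows.

1. For every start and all admissible parameters, we strengthen (1.2): the gradients are simultaneously small on arbitrarily long blocks of consecutive iterations, and $\limsup f(x_k)$ is a critical value. If the start lies below all nonminimal critical values, then $\liminf$ becomes $\lim$ and all accumulation points are global minimizers (Theorem 4.1).
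2. For every pencil with Gaussian integer entries of modulus at most $2^\tau$, we compute such a start in $(2n)^{O(l^2)}(m\tau)^{O(1)}$ bit operations (Theorem 4.2). No genericity or small-noise assumption is needed.
3. Under the exponential time hypothesis, no algorithm with exponent $o(l^2)$ finds such a start, or approximates (1.1) within a factor $2^m$. For variable $l$, both tasks are NP-hard (Theorem 5.1). When $6$ divides $l$, we also construct, for infinitely many $n$, pencils with at least $(n/l^3)^{l^2/36}$ separated nonglobal local minimizers (Theorem 5.2).

The upper bound is an application of the sampling theorem of Grigoriev and Pasechnik [10]. The closest complexity results that we know concern general objectives. Lai, Lim and Tang [11] prove that quadratic programming on the Stiefel manifold is NP-hard, and Tang, Khoo, Lai and Lim [12] identify polynomial and NP-hard regimes for it. Those reductions are free to choose the objective, whereas ours must obtain it from a pencil. An exponent lower bound valid for every constant approximation factor was proved for PCA with outliers in [13].

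Section 2 recalls the transformed problem, and Sect. 3 gives the geometric estimates. Section 4 treats convergence and the starting point, and Sect. 5 the lower bounds. Section 6 concludes. The longer proofs are in the Appendix.

**Notation** We use the inner product $\langle M,N\rangle=\operatorname{Re}\operatorname{tr}(M^HN)$, its norm $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$. We write $\operatorname{her}(M)=(M+M^H)/2$ and $\mathrm{St}(n,l)=\{V\in\mathbb C^{n\times l}:V^HV=I\}$. The vector of ones is $\mathbf 1$, and $e_j$ is a coordinate vector. A matrix is *rational* if its entries lie in $\mathbb Q+\mathrm i\mathbb Q$.

## 2 The Transformed Problem

Let $\mathcal M=\mathrm{St}(n,l)\times\mathrm{St}(2l,l)$. For $x=(V,P)\in\mathcal M$, let $P_1,P_2$ be the upper and lower square blocks of $P$, and put

$$
f(x)=\|AVP_1+BVP_2\|^2,\qquad f_*=\min_{\mathcal M}f.
$$

**Lemma 2.1** ([2,4]) *The infimum in (1.1) is $f_*$. For $x\in\mathcal M$, the pair*

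$$
[\hat A\ \ \hat B]=[A\ \ B](I-\Xi\Xi^H),\qquad \Xi=\begin{bmatrix}VP_1\\VP_2\end{bmatrix},\tag{2.1}
$$

*has cost $f(x)$ and lies in the closure of the feasible set of (1.1).*

*Proof* Since $\Xi^H\Xi=I$, the cost is $f(x)$ and $\hat AVP_1+\hat BVP_2=0$. For a dense set of $P$, the matrix $\Lambda=-P_2P_1^{-1}$ exists and has distinct eigenvalues. Then $\hat AV=\hat BV\Lambda$ shows feasibility.

Conversely, a feasible pair satisfies $\hat AV=\hat BV\Lambda$ for some $V\in\mathrm{St}(n,l)$ and some $\Lambda$. Let $P$ be an orthonormal basis of the range of $\left[\begin{smallmatrix}I\\-\Lambda\end{smallmatrix}\right]$. Then $f(V,P)=\|[A-\hat A\ \ B-\hat B]\Xi\|^2$ is at most the cost of the pair. □

The critical set of $f$ is real algebraic. It therefore has finitely many connected components, each connected by piecewise smooth paths [14, Chap. 5], and $f$ is constant on each component. Hence we may define

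$$
f_\sharp=\text{the least critical value of } f\text{ greater than }f_*,
$$

with $f_\sharp=\infty$ if there is none.

## 3 Riemannian Geometry of $\mathcal M$

### 3.1 Riemannian Gradient

Put $A_1=A$, $A_2=B$ and $M_{ij}=A_i^HA_j$. The Euclidean gradient of $f$ has the components

$$
S_V=2\sum_{i,j}M_{ij}VP_jP_i^H,\qquad (S_P)_i=2\sum_jV^HM_{ij}VP_j\quad(i=1,2).
$$

Projection onto the tangent space gives

$$
\operatorname{grad}f(x)=\big(S_V-V\operatorname{her}(V^HS_V),\ S_P-P\operatorname{her}(P^HS_P)\big).\tag{3.1}
$$

### 3.2 Retraction and Vector Transport

For a tangent vector $d=(\xi,\eta)$ at $x$, set

$$
W_\xi=(I-\tfrac12VV^H)\xi V^H-V\xi^H(I-\tfrac12VV^H),
$$

and define $W_\eta$ from $P$ and $\eta$ in the same way. Identify $x$ with $\operatorname{diag}(V,P)$ and $d$ with $\operatorname{diag}(\xi,\eta)$. Then $W=\operatorname{diag}(W_\xi,W_\eta)$ is skew-Hermitian, $Wx=d$, and $\|W\|_2\le2\|d\|$. The Cayley retraction [15] and its associated transport [6], both used in [4], are

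$$
\mathcal R_x(\alpha d)=(I-\tfrac\alpha2W)^{-1}(I+\tfrac\alpha2W)x,\qquad
\mathcal T_{\alpha d}(d)=(I-\tfrac\alpha2W)^{-2}d.
$$

The analyses in [4,6] use the inequality $\|\mathcal T_{\alpha d}(d)\|\le\|d\|$. We need the sharper bound (3.4), by which a long step shortens the transported direction by a definite factor.

**Lemma 3.1** *There is $L>0$ such that, for all $x$, $d$ and $\alpha\ge0$, the point $y=\mathcal R_x(\alpha d)$ satisfies*

$$
f(y)\le f(x)+\alpha\langle\operatorname{grad}f(x),d\rangle+\tfrac L2\alpha^2\|d\|^2,\tag{3.2}
$$

$$
\|\operatorname{grad}f(y)-\operatorname{grad}f(x)\|\le L\alpha\|d\|.\tag{3.3}
$$

*Moreover,*

$$
\|\mathcal T_{\alpha d}(d)\|^2\le\frac{\|d\|^2}{1+\alpha^2\|d\|^2/(8l)}.\tag{3.4}
$$

*Proof* The first two derivatives of $y$ in $\alpha$ are $(I-\frac\alpha2W)^{-2}d$ and $(I-\frac\alpha2W)^{-3}Wd$. Their norms are at most $\|d\|$ and $2\|d\|^2$. Since $f$ and (3.1) are polynomial and $\mathcal M$ is compact, (3.2) and (3.3) follow.

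Let $w_j$ be an orthonormal eigenbasis of $W$, with eigenvalues $\mathrm i\mu_j$. The weights $\pi_j=\|w_j^Hx\|^2/(2l)$ sum to one, and

$$
\|d\|^2=2l\sum_j\pi_j\mu_j^2,\qquad
\|\mathcal T_{\alpha d}(d)\|^2=2l\sum_j\frac{\pi_j\mu_j^2}{(1+\alpha^2\mu_j^2/4)^2}.
$$

Drop the outer square in the denominator and apply Jensen's inequality to the concave function $t\mapsto t/(1+\alpha^2t/4)$. This gives (3.4). □

## 4 The Riemannian Conjugate Gradient Algorithm

### 4.1 The Method

Write $g_k=\operatorname{grad}f(x_k)$ and $a_k=-\langle g_k,d_k\rangle$. We consider the method of [4] in exact arithmetic, with stopping tolerance zero.

**Algorithm 4.1** ([4]) Choose $x_0\in\mathcal M$, $\delta,\rho\in(0,1)$, an integer $h\ge1$, and $0<\alpha_{\min}\le\alpha_{\max}$. Set $d_0=-g_0$. While $g_k\ne0$, do the following.

1. Put $F_k=\max\{f(x_j):\max(0,k-h+1)\le j\le k\}$ and choose $\bar\alpha_k\in[\alpha_{\min},\alpha_{\max}]$.
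2. Let $\alpha_k$ be the first of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ for which $x_{k+1}=\mathcal R_{x_k}(\alpha_kd_k)$ satisfies $f(x_{k+1})\le F_k-\delta\alpha_ka_k$.
3. With $\hat d_k=\mathcal T_{\alpha_kd_k}(d_k)$ and $s_k=\langle g_{k+1},\hat d_k\rangle$, set
$$
d_{k+1}=-g_{k+1}+\beta_{k+1}\hat d_k,\qquad 0\le\beta_{k+1}\le\frac{\|g_{k+1}\|^2}{a_k+\max(s_k,0)}.
$$

**Remark 4.1** The complex form [4, Algorithm 4.2] uses one half of (3.1) as the gradient. This amounts to halving $\delta$, $\alpha_{\min}$ and $\alpha_{\max}$, so that form is covered as well.

### 4.2 Global Convergence

Define

$$
q_k=\Big(1+\frac{\alpha_k^2\|d_k\|^2}{8l}\Big)^{-1},\qquad
\omega_0=\frac1{\|g_0\|^2},\qquad
\omega_{k+1}=q_k\omega_k+\frac1{\|g_{k+1}\|^2}.\tag{4.1}
$$

The next lemma follows the Dai–Yuan argument [16], as used in [4–6], but keeps the factors $q_k$. It is proved in Appendix 7.1.

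**Lemma 4.1** *Algorithm 4.1 is well defined. There is $c>0$ such that, at every iteration,*

$$
\alpha_ka_k\ge c/\omega_k,\qquad \|d_k\|\le2\|g_k\|^2\sqrt{\omega_k},\qquad F_{k+1}\le F_k.
$$

When $h>1$, (1.2) does not exclude iterates that repeatedly come close to a minimizer and then climb away. Climbing requires a long step, however, and long steps reduce $\omega_k$. This observation leads to the following theorem, proved in Appendix 7.2.

**Theorem 4.1** *Let $A,B\in\mathbb C^{m\times n}$ and $1\le l\le n$ be arbitrary, and consider an infinite run of Algorithm 4.1.*

*(i) For every integer $p\ge1$,*

$$
\liminf_{k\to\infty}\ \max_{0\le i\le p}\|g_{k+i}\|=0,\tag{4.2}
$$

*and $\limsup_k f(x_k)$ is a critical value.*

*(ii) If $F_k<f_\sharp$ for some $k$, in particular if $f(x_0)<f_\sharp$, then*

$$
f(x_k)\to f_*,\qquad \|g_k\|\to0,\qquad \operatorname{dist}(x_k,\operatorname{argmin}f)\to0.\tag{4.3}
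$$

*A run with $f(x_0)<f_\sharp$ that stops does so at a global minimizer.*

### 4.3 An Algorithm for Solving the Problem (1.1)

Although $\mathcal M$ has dimension of order $nl$, the critical set can be described by only $O(l^2)$ quadratic functions. Appendix 7.3 uses this to construct the starting point.

**Theorem 4.2** *Let $A,B$ have Gaussian integer entries of modulus at most $2^\tau$, where $\tau\ge1$, and let $t\ge1$ be an integer. The critical set of $f$ has $(2n)^{O(l^2)}$ connected components. A deterministic algorithm using*

$$
(2n)^{O(l^2)}(m\tau t)^{O(1)}
$$

*bit operations computes a rational point $x_0\in\mathcal M$ with*

$$
f(x_0)<f_\sharp,\qquad f(x_0)\le f_*+2^{-t},\qquad \operatorname{dist}(x_0,\operatorname{argmin}f)\le2^{-t}.
$$

*If $f_*>0$, then also $f(x_0)\le(1+2^{-t})f_*$.*

Taking $t=1$ and applying Theorem 4.1 and Lemma 2.1, we obtain a complete method.

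**Corollary 4.1** *For such data, one can compute in $(2n)^{O(l^2)}(m\tau)^{O(1)}$ bit operations a point from which every run of Algorithm 4.1 either stops at a global minimizer or satisfies (4.3). The costs of the pencils (2.1) then reach, or converge to, the infimum in (1.1).*

## 5 Optimality of the Cost

### 5.1 Lower Bounds

The exponential time hypothesis (ETH) asserts that, for some $\sigma>0$, no deterministic algorithm decides 3SAT with $N_0$ variables in time $O(2^{\sigma N_0})$. By the sparsification lemma [17], it implies the same assertion with $N_0$ replaced by the total number of variables and clauses.

**Theorem 5.1** *Given $l$ and integer matrices $A,B$ with entries of modulus at most $2^\tau$ and $f_*>0$, consider the tasks of computing*

*(a) a rational $x\in\mathcal M$ with $f(x)<f_\sharp$;*

*(b) a rational $x\in\mathcal M$ with $f(x)\le2^mf_*$;*

*(c) a rational number in $[f_*,2^mf_*]$.*

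*Each task is NP-hard. Under ETH, none has a deterministic algorithm with running time $\psi(l)(m\tau)^{e(l)}$, where $\psi$ is any function and $e(l)=o(l^2)$.*

The exponent in the bound on the number of components also has the right order, without any complexity hypothesis.

**Theorem 5.2** *Let $l$ be a positive multiple of $6$. For infinitely many $n$ there is an integer pencil with $n<m<2n$ for which $f$ has at least $(n/l^3)^{l^2/36}$ local minimizers that lie in distinct components of the critical set and satisfy $f>2^mf_*>0$.*

### 5.2 Construction of the Pencils

We encode the system

$$
H\chi=\mathbf 1,\qquad \chi\in\{0,1\}^N,\tag{5.1}
$$

where $H\in\{0,1\}^{N\times N}$ and $N=r^2b$ with positive integers $r,b$, in a pencil with $l=6r$. First, each $\chi$ is represented by a common invariant subspace of three matrices. Then an ill-conditioned change of basis forces three independently chosen invariant subspaces nearly to coincide. Encoding equations by invariant subspaces is in the spirit of Reineke [18], and grouping the unknowns is a standard device in ETH reductions [19].

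**The unknowns.** Put $D=2^b$ and $\Delta=\operatorname{diag}(1,\dots,D)$. Divide $\chi$ into $r^2$ groups of $b$ bits, and regard group $(i,j)$ as a number $\chi_{ij}\in\{1,\dots,D\}$. Let $y^\chi=(e_{\chi_{ij}})_{i,j}\in(\mathbb C^D)^{r^2}$. Listing the contribution to $H\chi$ of each value of each group gives a matrix $\Phi$, with integer entries in $[0,b]$, such that $\Phi y^\chi=H\chi$.

**The space.** For $1\le j\le r$ let $Z_j=\mathbb C\times(\mathbb C^D)^r$, and let $Z=Z_1\oplus\dots\oplus Z_r$. Write the $j$th component of $z\in Z$ as $(s_j(z),y_{1j}(z),\dots,y_{rj}(z))$, and put $y(z)=(y_{ij}(z))_{i,j}$. For $1\le i\le r$ let $Z_{r+i}=\mathbb C\times Z\times Z\times\mathbb C^N$, with elements $(s,z,z',u)$. Then $Z_1\oplus\dots\oplus Z_{2r}=\mathbb C^\nu$, where

$$
\nu=2r+2r^2+r^2D+2r^3D+rN\le6r^3D.
$$

Let $G\in\mathbb R^{2r\times\nu}$ extract the first coordinate of each of the $2r$ summands, and put $E=I-G^TG$.

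**The operators.** Let $T_1$ be multiplication by $j$ on $Z_j$, for $1\le j\le2r$. Let $T_2$ and $T_3$ vanish on $Z$ and send $(s,z,z',u)\in Z_{r+i}$ to $z\in Z$ and to $z'\in Z$, respectively. All three have spectral norm at most $2r$.

Put $\kappa=2^{c_0\nu}$, where $c_0\ge3$ is a sufficiently large absolute integer. Define a block diagonal matrix $K$ as follows. On $Z_j$, $j\le r$, it returns

$$
\mathbf 1^Ty_{ij}-s_j\qquad(1\le i\le r).\tag{5.2}
$$

On $Z_{r+i}$ it returns

$$
s_j(z)-s,\qquad y_{ij}(z')-\Delta y_{ij}(z)\quad(1\le j\le r),\qquad \kappa^{-2}u-\Phi y(z)+s\mathbf 1.\tag{5.3}
$$

Thus $K$ has at most $\nu$ rows.

For every $\chi\in\{0,1\}^N$, let $X_\chi\in\mathbb R^{\nu\times2r}$ have the columns

$$
z_j=(1,e_{\chi_{1j}},\dots,e_{\chi_{rj}})\in Z_j,\qquad
\Big(1,\ \sum_jz_j,\ \sum_j\chi_{ij}z_j,\ \kappa^2(H\chi-\mathbf 1)\Big)\in Z_{r+i}.
$$

By inspection, $GX_\chi=I$, $KX_\chi=0$, and the range of $X_\chi$ is invariant under $T_1,T_2,T_3$.

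**The pencil.** Put $n=3\nu$, $l=6r$, $\theta=\kappa^{22}$, and

$$
\Sigma=[I_\nu\ \ I_\nu\ \ I_\nu],\qquad J=G\Sigma,\qquad \Omega=\tfrac13J^TJ,\qquad R=I+(\theta-1)\Omega.
$$

Since $JJ^T=3I$, the matrix $\Omega$ is an orthogonal projector. Hence $\|R\|_2=\theta$, $\|R^{-1}\|_2\le1$ and $JR=\theta J$. Define

$$
T=\bigoplus_{a=1}^3\Big(aI_\nu+\frac{T_a}{8r}\Big),\qquad
A=\begin{bmatrix}\theta RTR^{-1}\\ \theta K\Sigma R^{-1}\\ E\Sigma R^{-1}\end{bmatrix},\qquad
B=\begin{bmatrix}4\theta^2I_n\\0\\0\end{bmatrix}.\tag{5.4}
$$

We have $n<m\le5\nu$, so $2^m\le\kappa^2$. Multiplication by $72r\theta$ turns $A,B$ into integer matrices of bit length $O(\nu)$ and only rescales $f$. The construction takes time polynomial in $\nu$.

**Recovering $\chi$.** For $V\in\mathrm{St}(n,l)$, put

$$
\Psi=E\Sigma R^{-1}VV^H,\qquad X=G^T+\tfrac\theta3\Psi J^T\in\mathbb C^{\nu\times2r}.\tag{5.5}
$$

Let $Y(V)=(Y_{ij})_{i,j\le r}$, where $Y_{ij}$ is the part $y_{ij}$ of the $Z_j$-component of column $j$ of $X$. For the pencil (5.4), define

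$$
\mathcal L=\{x\in\mathcal M:f(x)\le\kappa^{-38}\},\qquad
\mathcal L_\chi=\{(V,P)\in\mathcal L:\|Y(V)-y^\chi\|\le\tfrac14\}.
$$

**Lemma 5.1** *The set $\mathcal L$ is the disjoint union of the $2^N$ nonempty compact sets $\mathcal L_\chi$. The minima $f_\chi=\min_{\mathcal L_\chi}f$ satisfy*

$$
0<f_\chi<\frac{\kappa^{-42}}{16}\quad\text{if }H\chi=\mathbf 1,\qquad
\frac{\kappa^{-40}}{16}\le f_\chi<\kappa^{-38}\quad\text{if }H\chi\ne\mathbf 1.
$$

The lemma is proved in Appendix 7.4, and both theorems are deduced from it in Appendix 7.5.

## 6 Concluding Remarks

For Gaussian integer data, the method of [4] can be started so that it approaches the set of global minimizers, at a cost polynomial for each fixed $l$. Under ETH, the exponent of that cost has the best possible order. In particular, unless P = NP, the direct method of Ito and Murota has no polynomial-time extension to arbitrary $l$.

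The initialization is symbolic, and we do not claim that it is competitive in floating-point practice. Nor do we claim convergence of the iterates to a single minimizer, or $\|g_k\|\to0$ from every start. The lower bounds use badly scaled pencils, and they leave open the complexity for fixed $n-l>0$.

## 7 Appendix

### 7.1 Proof of Lemma 4.1

We show by induction that

$$
a_k\ge\frac1{2\omega_k},\qquad \frac{\|d_k\|^2}{a_k^2}\le\omega_k,\qquad \|d_k\|\le2\|g_k\|^2\sqrt{\omega_k}.\tag{7.1}
$$

This is clear for $k=0$. Assume it for $k$. By (3.2), every trial step at most $2(1-\delta)a_k/(L\|d_k\|^2)$ is accepted. So the line search ends, and

$$
\alpha_ka_k\ge\frac c{\omega_k},\qquad c=\min\Big\{\frac{\alpha_{\min}}2,\frac{2\rho(1-\delta)}L\Big\}.
$$

The acceptance test also gives $F_{k+1}\le F_k$.

Suppose $g_{k+1}\neq0$, and omit the index $k+1$ from $g,d,a,\beta,\omega$. The bound on $\beta$ gives $a=\|g\|^2-\beta s_k\ge\beta a_k$. Thus $a>0$, whether or not $\beta=0$. Squaring $d+g=\beta\hat d_k$, dividing by $a^2$, and using (3.4), we get

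$$
\frac{\|d\|^2}{a^2}+\Big(\frac{\|g\|}a-\frac1{\|g\|}\Big)^2
=\frac1{\|g\|^2}+\frac{\beta^2\|\hat d_k\|^2}{a^2}
\le\frac1{\|g\|^2}+q_k\omega_k=\omega.
$$

This proves the second inequality of (7.1). Since $1/\|g\|\le\sqrt\omega$, it also gives $\|g\|/a\le2\sqrt\omega$, and hence $1/a\le2\omega$. Finally,

$$
\|d\|\le\|g\|+\|g\|^2\|\hat d_k\|/a_k\le\|g\|+\|g\|^2\sqrt{q_k\omega_k}\le2\|g\|^2\sqrt\omega.\qquad\square
$$

### 7.2 Proof of Theorem 4.1

Suppose that (4.2) fails. Then there are $p,k_0\ge1$ and $\gamma>0$ with

$$
\max_{0\le i\le p}\|g_{k+i}\|\ge\gamma\qquad(k\ge k_0).\tag{7.2}
$$

We show that $\omega_k=O(k)$. Put $\bar q=(1+\gamma^2/(32lp^2L^2))^{-1}<1$. Choose $\bar w>1$ so large that $\lambda=(1-\bar w^{-2})^{-1}$ satisfies $\lambda^p\bar q\le1$.

Let $w_k=\|g_k\|\sqrt{\omega_k}\ge1$ and $C=1+2L\alpha_{\max}$. By (3.3), Lemma 4.1 and (4.1),

$$
\|g_{k+1}\|\le Cw_k\|g_k\|,\qquad w_{k+1}^2\le1+C^2w_k^4.
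$$

Hence there is $C'\ge1$, independent of $k$, such that $w_k\le\bar w$ implies $\|g_{k+i}\|\le C'\|g_k\|$ for $0\le i\le p$. Put $\gamma'=\gamma/(2C')$, and call $k\ge k_0$ *small* if $\|g_k\|\le\gamma'$. A small index has two properties.

- By (7.2), $w_k>\bar w$. Thus $\|g_k\|^{-2}<\omega_k/\bar w^2$, and so $\omega_k\le\lambda q_{k-1}\omega_{k-1}$.
- The gradient norm rises by at least $\gamma/2$ within the next $p$ steps. By (3.3), some $j\in[k,k+p-1]$ has $\alpha_j\|d_j\|\ge\gamma/(2pL)$, and so $q_j\le\bar q$.

Set $\lambda_k=\lambda$ for small $k$ and $\lambda_k=1$ otherwise. In either case,

$$
\omega_k\le\lambda_kq_{k-1}\omega_{k-1}+(\gamma')^{-2}\qquad(k\ge k_0).\tag{7.3}
$$

Fix $k_0\le j\le k$. Assign to each small $i\in[j+1,k-p]$ an index $i'\in[i,i+p-1]$ with $q_{i'}\le\bar q$. Each $i'$ is used at most $p$ times, and at most $p$ small indices of $[j+1,k]$ remain unassigned. Since $\lambda^p\bar q\le1$,

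$$
\prod_{i=j+1}^k\lambda_iq_{i-1}\le\lambda^p.
$$

Iterating (7.3) now gives $\omega_k\le\lambda^p\big(\omega_{k_0}+(k-k_0)(\gamma')^{-2}\big)=O(k)$.

On the other hand, Lemma 4.1 and the acceptance test yield

$$
F_{k+h}\le F_k-\frac{\delta c}{\max_{k\le i<k+h}\omega_i}.
$$

Summing over $k=0,h,2h,\dots$ gives $F_k\to-\infty$, contrary to $f\ge0$. This proves (4.2).

Apply (4.2) with $p=h$. Along a subsequence, the maximum defining $F_k$ is attained at iterates whose gradients tend to zero. By compactness, $\lim F_k=\limsup f(x_k)$ is a critical value, which completes (i).

If some $F_k<f_\sharp$, this critical value must be $f_*$. Then $f(x_k)\to f_*$, so every accumulation point is a global minimizer, and compactness gives (4.3). If a run with $f(x_0)<f_\sharp$ stops, its last point is critical and has value at most $f(x_0)$. That value is therefore $f_*$. □

### 7.3 Proof of Theorem 4.2

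We use the following result [10, Theorem 1.2 and Corollary 1.4].

> Let $Q:\mathbb R^\nu\to\mathbb R^k$ have integer polynomial components of degree at most two, and let $p$ be an integer polynomial in $k$ variables of degree at most $d$. The zero set of $p\circ Q$ has $(d\nu)^{O(k)}$ connected components. A finite subset meeting all of them can be computed in $(d\nu)^{O(k)}$ arithmetic operations. Each point is given as $(w_1(\zeta),\dots,w_\nu(\zeta))/w_0(\zeta)$, where $\zeta$ is a real root, specified by its Thom encoding, of a polynomial $w$ coprime to $w_0$. These integer polynomials have degree $(d\nu)^{O(k)}$. All bit lengths in the computation are at most $(d\nu)^{O(k)}$ times the input size.

*Step 1: sampling the critical set.* Regard $(V,P)$ as a vector of $\nu=2nl+4l^2\le6n^2$ real variables. Let $M,M'$ range over the list $I,M_{11},M_{12},M_{21},M_{22}$. Let $Q$ consist of the real and imaginary parts of the entries of $P$ and of the $25$ matrices $V^HM^HM'V$. It has $54l^2$ components.

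The first component of (3.1) has the form $\sum_MMVC_M$, where the entries of the $l\times l$ matrices $C_M$ are polynomials of degree at most three in $Q$. Its squared norm is

$$
\operatorname{Re}\sum_{M,M'}\operatorname{tr}\big(C_M^H\,V^HM^HM'V\,C_{M'}\big),
$$

which has degree at most seven in $Q$. The second component of (3.1) has degree at most four in $Q$. Therefore

$$
\|V^HV-I\|^2+\|P^HP-I\|^2+\|\operatorname{grad}f(V,P)\|^2=p(Q(V,P))
$$

for an explicit integer polynomial $p$ of degree at most eight. Its zero set is the critical set. The quoted result bounds the number of components and provides sample points at which $f$ takes every critical value.

Call a quantity *admissible* if it is at most $(2n)^{O(l^2)}(m\tau t)^{O(1)}$. The cost and the output size of this step are admissible.

*Step 2: separating the critical values.* In real coordinates, $f$ is a homogeneous quartic with integer coefficients. Its value at a sample point is a root of the polynomial

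$$
y\mapsto\operatorname{Res}_\zeta\big(w(\zeta),\ w_0(\zeta)^4y-f(w_1(\zeta),\dots,w_\nu(\zeta))\big).
$$

This integer polynomial is nonzero because $w$ and $w_0$ are coprime. Its degree and bit length are admissible.

Distinct roots of a nonzero integer polynomial of degree $d$ and bit length $b$ differ by at least $2^{-(d+b)^{O(1)}}$. Its real roots can be identified by their Thom encodings and approximated in time polynomial in $d$, $b$ and the number of digits required [14, Chap. 10].

Apply the separation bound to $y$ times the product of any two of the resultants. We obtain a computable admissible integer $t_0$ such that distinct numbers among $0$ and the critical values differ by at least $2^{-t_0}$. The same argument, applied to $\operatorname{Res}_\zeta(w,y-w_0)$, bounds $\log(1/|w_0(\zeta)|)$ from above by an admissible number.

The sample points and their values can thus be approximated to any admissible number of digits at admissible cost. Comparing values to accuracy $2^{-t_0-2}$ identifies a sample point $x_*$ that is a global minimizer.

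*Step 3: rounding onto $\mathcal M$.* Let $\tilde V$ be rational with $\|\tilde V^H\tilde V-I\|\le\varepsilon$, where $\varepsilon$ is small. Rounding stereographic coordinates gives a rational unit vector $u$ within $O(\varepsilon)$ of its first column. The matrix

$$
U=I-\frac{(e_1-u)(e_1-u)^H}{1-\bar u_1}\qquad(U=I\text{ if }u=e_1)
$$

is rational and unitary, and $Ue_1=u$. So $U^H\tilde V$ is within $O(\varepsilon)$ of $\operatorname{diag}(1,\tilde V')$, where the trailing block $\tilde V'$ has orthonormal columns up to $O(\varepsilon)$.

Repeating this $l$ times gives a rational point of $\mathrm{St}(n,l)$ within $2^{O(l)}\varepsilon$ of $\tilde V$. Every $u$ is rounded afresh, so all bit lengths remain polynomial. Treat $P$ in the same way.

The function $f$ has Lipschitz constant $2^{O(\tau+\log m)}$ on $\mathcal M$. An admissible number of digits of $x_*$ therefore gives a rational $x_0\in\mathcal M$ with $\|x_0-x_*\|\le2^{-t}$ and $f(x_0)-f_*\le2^{-t-t_0}$. All assertions follow from the choice of $t_0$. □

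### 7.4 Proof of Lemma 5.1

In this proof, $O(\varepsilon)$ denotes a quantity of norm at most $\nu^C\varepsilon$, where $C$ is an absolute constant independent of $c_0$. Since $\kappa\ge\nu^{c_0}$, we can choose $c_0$ so that each of the finitely many terms $O(\kappa^{-1})$ below is smaller than any prescribed absolute constant. Put $\varphi=\kappa^{-19}$.

The sets $\mathcal L_\chi$ are clearly compact and disjoint. In Steps 1–4 we fix $(V,P)\in\mathcal L$.

*Step 1: a nearly invariant subspace.* We have $\|RTR^{-1}\|_2\le4\theta$. For a unit vector $v$, the first block row of (5.4) therefore gives $\|P_2v\|\le\|P_1v\|+\frac14$. Since $\|P_1v\|^2+\|P_2v\|^2=1$, it follows that $\|P_1^{-1}\|_2\le2$.

Put $U=R^{-1}V$ and $\Lambda=-4\theta P_2P_1^{-1}$. The three block rows give

$$
\|TU-U\Lambda\|\le2\varphi/\theta,\qquad \|K\Sigma U\|\le2\varphi/\theta,\qquad \|\Psi\|\le2\sqrt{f(V,P)}.
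$$

Consequently, the matrix $X$ of (5.5) satisfies

$$
GX=I,\qquad \|EX\|\le2\theta\sqrt{f(V,P)},\qquad X=O(\kappa^3).\tag{7.4}
$$

Let $\Pi$ be the orthogonal projector onto the range of $U$. For $v$ in this range we have $v=UV^HRv$. Hence

$$
E\Sigma v=\Psi Rv=\tfrac\theta3\Psi J^TJv+\Psi(I-\Omega)v.
$$

Adding $G^TJv$ gives $(I-XG)\Sigma v=\Psi(I-\Omega)v$. Together with $\Pi=UV^HR\Pi$ and $\|R\|_2=\theta$, this yields

$$
\|(I-\Pi)T\Pi\|\le2\varphi,\qquad \|K\Sigma\Pi\|\le2\varphi,\qquad \|(I-XG)\Sigma\Pi\|\le2\varphi.\tag{7.5}
$$

*Step 2: splitting the subspace.* Write $\Pi=QQ^H$ with $Q^HQ=I$. Put $\Lambda_0=Q^HTQ$ and $N_Q=TQ-Q\Lambda_0$, so that $\|N_Q\|\le2\varphi\le\frac18$. On each circle $|\lambda-a|=\frac12$, $a=1,2,3$, we have $\sigma_{\min}(\lambda I-T)\ge\frac14$, and hence $\sigma_{\min}(\lambda I-\Lambda_0)\ge\frac18$. On these circles,

$$
(I-\Pi)(\lambda I-T)^{-1}Q=(I-\Pi)(\lambda I-T)^{-1}N_Q(\lambda I-\Lambda_0)^{-1}=O(\varphi).
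$$

The spectral projector of $T$ for the $a$th circle is the orthogonal projector $C_a$ onto the $a$th copy of $\mathbb C^\nu$. Integration gives $(I-\Pi)C_a\Pi=O(\varphi)$. Combining this with its adjoint gives $C_a\Pi-\Pi C_a=O(\varphi)$.

Thus $\Pi$ is within $O(\varphi)$ of its block diagonal part. Rounding the eigenvalues of that part to $0$ or $1$ gives an orthogonal projector

$$
\operatorname{diag}(\Pi_1,\Pi_2,\Pi_3)=\Pi+O(\varphi)
$$

of the same rank $6r$. By (7.4) and (7.5),

$$
(I-\Pi_a)T_a\Pi_a=O(\varphi),\qquad K\Pi_a=O(\varphi),\qquad (I-XG)\Pi_a=O(\kappa^3\varphi).\tag{7.6}
$$

*Step 3: the three parts nearly coincide.* For a unit vector $v$ in the range of $\Pi_a$, the last estimate gives $\|X\|\,\|Gv\|\ge\frac12$. So $G$ is injective on that range, and $\operatorname{rank}\Pi_a\le2r$. The three ranks sum to $6r$, so each equals $2r$.

There is therefore a matrix $X_a$ with the same range as $\Pi_a$ such that $GX_a=I$ and $X_a=O(\kappa^3)$. Moreover,

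$$
X_a-X=(I-XG)X_a=O(\kappa^6\varphi).
$$

Put $\Gamma_a=G\Pi_aT_aX_a=O(\kappa^3)$. Then $X_a\Gamma_a=\Pi_aT_aX_a$. Since $\kappa^9\varphi=\kappa^{-10}$, (7.6) gives

$$
T_aX-X\Gamma_a=O(\kappa^{-10})\quad(a=1,2,3),\qquad KX=O(\kappa^{-10}).\tag{7.7}
$$

*Step 4: recovering $\chi$.* Let $D_0=\operatorname{diag}(1,\dots,2r)$. Applying $G$ to (7.7) with $a=1$ gives $\Gamma_1=D_0+O(\kappa^{-10})$. Hence $T_1X-XD_0=O(\kappa^{-7})$, so the components of column $j$ of $X$ outside $Z_j$ are $O(\kappa^{-7})$. Deleting them for all $1\le j\le2r$ gives a matrix $X'$ with

$$
T_aX'-X'\Gamma_a=O(\kappa^{-4}),\qquad KX'=O(\kappa^{-4}).\tag{7.8}
$$

Let $z_1,\dots,z_r$ be its first $r$ columns. Fix $i$, and write column $r+i$ as $(1,z,z',u)$. By (7.8), the $Z_j$-components of $z$ and $z'$ are

$$
\gamma_jz_j+O(\kappa^{-4})\qquad\text{and}\qquad\gamma_j'z_j+O(\kappa^{-4}),
$$

where $\gamma_j$ and $\gamma'_j$ are the $(j,r+i)$ entries of $\Gamma_2$ and $\Gamma_3$.

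Since $z_j$ has first coordinate $1$, the first expression in (5.3) gives $\gamma_j=1+O(\kappa^{-4})$. As $z_j=O(\kappa^3)$, it follows that $y(z)=Y(V)+O(\kappa^{-1})$. The second expression in (5.3), together with (5.2), now gives

$$
(\Delta-\gamma_j'I)Y_{ij}=O(\kappa^{-1}),\qquad \mathbf 1^TY_{ij}=1+O(\kappa^{-1}).
$$

Choose $\chi_{ij}\in\{1,\dots,D\}$ nearest to $\gamma'_j$. Every other element of this set is at distance at least $\frac12$ from $\gamma'_j$. Therefore $Y_{ij}=e_{\chi_{ij}}+O(\kappa^{-1})$. Doing this for all $i,j$ shows that $(V,P)\in\mathcal L_\chi$.

The nonzero array $Y(V)$ consists of entries of $EX$, so $f(V,P)>0$ by (7.4). The last expression in (5.3) gives

$$
\kappa^{-2}u=H\chi-\mathbf 1+O(\kappa^{-1}).
$$

If $H\chi\ne\mathbf 1$, then $\|EX\|\ge\|u\|\ge\kappa^2/2$, and (7.4) yields $f(V,P)\ge\kappa^{-40}/16$.

*Step 5: every $\chi$ occurs.* Given $\chi$, the subspace $S=(\operatorname{range}X_\chi)^3\subset\mathbb C^n$ has dimension $l$ and is invariant under $T$. Let $V$ be an orthonormal basis of $RS$, so that $RTR^{-1}V=V\Lambda$ for some $\Lambda$. Let $P$ be an orthonormal basis of the range of $\left[\begin{smallmatrix}I\\-\Lambda/(4\theta)\end{smallmatrix}\right]$.

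The first two block rows of $AVP_1+BVP_2$ then vanish. Also,

$$
\Sigma R^{-1}V=X_\chi JR^{-1}V=\theta^{-1}X_\chi JV,
$$

so $f(V,P)\le3\kappa^{-44}\|X_\chi\|^2$. We have $X_\chi=O(\kappa^2)$ in general, and $X_\chi=O(1)$ if $H\chi=\mathbf 1$. Thus $f(V,P)<\kappa^{-38}$ always, and $f(V,P)<\kappa^{-42}/16$ if $H\chi=\mathbf 1$.

In particular $(V,P)\in\mathcal L$. Apply the last estimate of (7.5) to the columns of $X_\chi$, placed in the first copy of $\mathbb C^\nu$. This gives $X_\chi-X=O(\kappa^2\varphi)$, so $(V,P)\in\mathcal L_\chi$. □

### 7.5 Proofs of Theorems 5.1 and 5.2

A minimizer of $f$ on $\mathcal L_\chi$ is a local minimizer on $\mathcal M$. Indeed, $f_\chi<\kappa^{-38}$, and the finitely many compact pieces of $\mathcal L$ are disjoint. Hence every $f_\chi$ is a critical value. Lemma 5.1 also shows that $f_*=\min_\chi f_\chi>0$.

*Proof of Theorem 5.1* If (5.1) is solvable, then $2^mf_*\le\kappa^2f_*<\kappa^{-40}/16$. Otherwise $f_*\ge\kappa^{-40}/16$. So task (c) decides solvability.

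Suppose that (5.1) is solvable. By the same bounds, an output of (b) lies in some $\mathcal L_\chi$ with $H\chi=\mathbf 1$. The same is true of an output of (a). To see this, note that $f_\sharp\le f_\chi<\kappa^{-38}$ for every nonsolution $\chi$, and that $\chi=0$ is a nonsolution. The output therefore lies in $\mathcal L$, but in no piece belonging to a nonsolution. For either task, we decide (5.1) by rounding $Y(V)$ and accepting only if the result encodes a solution. This takes time polynomial in $\nu$ and the output length.

We reduce 3SAT to (5.1) by the usual gadget for Schaefer's one-in-three problem [20]. Introduce an unknown for each literal, with the equations $v+\bar v=1$. For each clause $v_1\vee v_2\vee v_3$, add four new unknowns and the equations

$$
\bar v_1+w_1+w_2=1,\qquad v_2+w_2+w_3=1,\qquad \bar v_3+w_3+w_4=1.
$$

These have a zero-one solution exactly when the clause is true. A formula with $N_0$ variables and $N_1$ clauses gives $2N_0+4N_1$ unknowns and fewer equations. Adding unused unknowns and repeating equations makes $H$ square of order $N=r^2b$.

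With $b=1$ and $r=\lceil\sqrt{2N_0+4N_1}\,\rceil$, the reduction is polynomial. This proves NP-hardness.

Now suppose that one of the tasks can be done in time $\psi(l)(m\tau)^{e(l)}$ with $0\le e(l)=o(l^2)$. Fix $r$ and take $b=\lceil(2N_0+4N_1)/r^2\rceil$. Then $m\tau=O(r^64^b)$. Including construction and decoding, we decide the formula in time

$$
O_r\big(2^{\,C(1+e(6r))(N_0+N_1)/r^2}\big),
$$

where $C$ is absolute. The coefficient of $N_0+N_1$ tends to zero as $r\to\infty$, which contradicts ETH. □

*Proof of Theorem 5.2* Take $r=l/6$ and $H=I_N$, and let $b$ be arbitrary. Exactly one $\chi$ solves (5.1). Each of the other $D^{r^2}-1$ sets $\mathcal L_\chi$ contains a local minimizer with value greater than $\kappa^2f_*\ge2^mf_*$.

Since $f$ is constant on each component of the critical set, a component that meets $\mathcal L$ lies in a single $\mathcal L_\chi$. These minimizers thus belong to distinct components. Finally, $n\le18r^3D=l^3D/12$, so

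$$
D^{r^2}-1\ge(D/2)^{r^2}\ge(n/l^3)^{l^2/36}.\qquad\square
$$
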